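# Gradient Complexity of the Numerical Decomposition of a Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a differentiable convex function on $R^n$, $n\ge2$, whose gradient has norm at most $\kappa\epsilon$ on the unit ball. We count the evaluations of $f$ and $\nabla f$ needed to find an orthogonal matrix $[P\ Q]$ such that $f$ stays within $\epsilon$ of $f(0)$ on the cross-polytope spanned by $P$, but on no segment $[-x,x]$ with $x$ in the range of $Q$ and $\|x\|=\gamma$. Suppose that $\gamma\ge 2n^{1/2+\delta}$ for a fixed $\delta>0$, and that $M=\log\kappa/\log\gamma\ge8$. The optimal number for randomized algorithms is $\Theta(n+n\log M/\log n)$. If $M\ge n^3$, the optimal number for deterministic algorithms is $\Theta(n\log M/\log\min\{n,\log M\})$. In particular, the guarantee stated by Lamoureux and Wolkowicz cannot be met with any number of evaluations that depends only on the dimension.

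**Key Words.** Convex functions, directions of almost constancy, oracle complexity, lower bounds, ellipsoidal rounding.

## 1. Introduction

For a convex function $f:R^n\to R$ and a tolerance $\epsilon>0$, the *set of almost constancy* is

$$K_f=\{x: f(x)-f(0)\le\epsilon,\ f(-x)-f(0)\le\epsilon\}.$$

It is closed, convex, and symmetric, and $|f-f(0)|\le\epsilon$ on it. We call an $n\times n$ orthogonal matrix $[P\ Q]$ a *$\gamma$-decomposition* of $f$ if the columns of $P$ lie in $K_f$, while $K_f\cap\mathcal R(Q)$ contains no vector of norm $\gamma$. Here $\mathcal R$ denotes range, and either block may be empty.

This problem comes from Lamoureux and Wolkowicz (Ref. 1), who sought a stable substitute for the exact calculation of directions of constancy in Ref. 2. They work in the range of a given orthonormal matrix, which we identify with $R^n$. Their algorithm uses at most $n^2+n+1$ gradients. With both tolerances equal to $\epsilon$, estimates (23) and (24) of Ref. 1 would make its output a $4\sqrt n$-decomposition. Estimate (24) is incorrect; see Section 4. We show that no algorithm can repair it with a number of evaluations depending only on $n$, and we determine the cost of a repair.

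Let $B$ be the Euclidean unit ball, and let $\mathcal F(\kappa)$ consist of the differentiable convex functions with $\|\nabla f\|\le\kappa\epsilon$ on $B$. An algorithm knows $n,\epsilon,\kappa,\gamma$ and uses exact arithmetic. One *evaluation* gives $f(x)$ and $\nabla f(x)$ at a point of its choice. Let $N_{\rm det}$ be the least worst-case number of evaluations with which a deterministic algorithm finds a $\gamma$-decomposition of every $f\in\mathcal F(\kappa)$. Define $N_{\rm ran}$ likewise for randomized algorithms with success probability at least $2/3$. Throughout,

$$n\ge2,\qquad \gamma\ge2\sqrt n,\qquad M=\log\kappa/\log\gamma\ge8,\qquad L=\log M,$$

where $\log$ is the natural logarithm. For $\gamma\ge2n^{1/2+\delta}$, we prove that

$$N_{\rm ran}=\Theta\Big(n+\frac{nL}{\log n}\Big),\tag{1}$$

$$N_{\rm det}=\Theta\Big(\frac{nL}{\log\min\{n,L\}}\Big),\qquad\text{if } M\ge n^3,\tag{2}$$

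with constants depending only on $\delta>0$. The lower bounds need only $\gamma\ge2\sqrt n$. For $M<n^3$, the upper bound in (2) still holds, but we do not prove that it is sharp.

Thus, $O(n)$ randomized evaluations suffice even when $\kappa$ is exponential in a fixed power of $n$. At $M=n^3$, deterministic algorithms need $\Theta(n\log n/\log\log n)$. Corollary 3.1 gives the same separation for rounding a symmetric convex body by an ellipsoid.

For comparison, the cost of convex minimization at high accuracy is $n$ times the logarithm of the inverse accuracy (Ref. 3). Lower bounds for finding a point of a convex set, in terms of its geometry, are given in Ref. 4. The ellipsoid method rounds a body $rB\subset K\subset RB$ with a number of separation queries polynomial in $n$ and $\log(R/r)$ (Ref. 5). With an exact linear optimization oracle, the number of calls can be made independent of $R/r$ (Refs. 6 and 7). Subgradients of a seminorm supply such an oracle, but gradients of a general convex function do not.

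Other lower bounds concern the approximation factors attainable with polynomially many queries (Refs. 8 and 9), or isotropic rounding by membership queries, up to logarithmic factors (Ref. 10). We know of no earlier matching bounds of the form (1) or (2).

The upper bounds are proved in Section 2 and the lower bounds in Section 3. The latter build on the resisting oracles of Ref. 3, the hidden sign strings of Ref. 11, and a standard invariance argument for quadratics (see, e.g., Ref. 12).

## 2. Algorithm

Let $K=-K$ be a convex body with polar $K^\circ$. A *test* at $x$ either confirms that $x\in K$ or returns a *cut*, i.e., a vector $g\in K^\circ$ with $g^tx=1$. All ellipsoids are centered at $0$.

We shall take $K=K_f\cap\gamma B$, which contains $B/\kappa$. Once $f(0)$ is known, a test costs at most two evaluations. Indeed, if $\|x\|>\gamma$, take $g=x/\|x\|^2$. If $f(x)-f(0)>\epsilon$, then $\nabla f(x)^tx>0$ and $\nabla f(x)^t(y-x)<0$ for $y\in K$, so take $g=\nabla f(x)/\nabla f(x)^tx$. The case of $-x$ is symmetric.

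We first round $K$. Suppose that $E_0/D\subset K\subset E_0$ for a known ellipsoid $E_0$, and choose coordinates with $E_0=B$. Given $0<\eta\le1/16$ and $\ell\ge1$, set

$$T=\Big\lceil5n+\frac{16n\ell}{\log_2(1/\eta)}+T_0\Big\rceil,\tag{3}$$

where

$$(T_0,m_*)=\begin{cases}(2\ell/\eta,\ 8),&\text{randomized version},\\ (6(n+\ell)/\eta,\ 4/\eta),&\text{deterministic version}.\end{cases}$$

Let $\Delta$ satisfy $\Delta\ge9nT^2$ and $2\log_\Delta D\le2^\ell$.

**Algorithm 2.1**

*Initialization.* Set $X=D^{-2}I$ and $G=I$.

*General step* (at most $T$ tests). Find a basis $v_1,\dots,v_n$ with $X=\sum v_iv_i^t$ in which the matrix $(v_i^tGv_j)$ is diagonal. Write its diagonal entries as $\lambda_i=\Delta^{-m_i}$, with $m_1\ge\dots\ge m_n$, and let $S=\{i:m_i>m_*\}$. If $S$ is empty, return $E=\{y:y^tGy\le\Delta\}$. Otherwise, test

$$x=\sum_{i\in S}\xi_iv_i,\qquad \xi_i=\theta_i\Delta^{o_i/2},\qquad o_i=\max\{\eta m_i,3\}.$$

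In the deterministic version, $\theta_i=1$. In the randomized version, the $\theta_i$ are independent and uniform on $[-1,1]$.

*Case (I).* If a cut $g$ is returned, add $gg^t$ to $G$.

*Case (II).* If $x\in K$ is confirmed, add $xx^t$ to $X$ in the deterministic version, and add $\sum_{i\in S}\Delta^{o_i-1}v_iv_i^t$ in the randomized version.

The use of a random point to check a containment is standard (see Ref. 9). The savings come from taking $\eta$ small. A cut then makes large progress in one direction, while a confirmation makes small progress in many.

**Lemma 2.1.** Within $T$ tests, Algorithm 2.1 returns $E$ with

$$E/\rho\subset K\subset E,\qquad\rho=\Delta^{1+m_*/2}.$$

For the randomized version, this holds with probability at least $2/3$.

**Proof.** Call a summand $Y$ of $X$ valid if $g^tYg\le1$ on $K^\circ$. Only a randomized update can be invalid. If the proposed update is invalid, there are $g\in K^\circ$ and $i\in S$, chosen independently of $\theta$, with $\Delta^{o_i/2}|g^tv_i|>\sqrt{\Delta/n}$. Confirmation requires $|g^tx|\le1$. Conditioning on all coefficients but $\theta_i$ shows that this has probability at most $\sqrt{n/\Delta}\le1/(3T)$. We may therefore assume that all summands are valid.

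Since $T+1\le\Delta$,

$$g^tXg\le\Delta\ \text{ on }K^\circ,\qquad y^tGy\le\Delta\ \text{ on }K.\tag{4}$$

Hence $\{y:y^tX^{-1}y\le1/\Delta\}\subset K\subset E$, and $\lambda_i\le\Delta^2$. When $S$ is empty, $G\succeq\Delta^{-m_*}X^{-1}$, which gives $E/\rho\subset K$. It remains to count the steps. The $\lambda_i$ are the ordered eigenvalues of $XG$, so none of them ever decreases.

*Cuts.* For each power of two $s\in[8,2^\ell]$, the quantity

$$\Psi_s=\sum_i\log_\Delta(\Delta^{-s}+\lambda_i)$$

is nondecreasing and lies in $[-ns,3n]$. Thus, at most $4n$ steps increase it by $s/2$ or more. A cut has $(g^tv_i)^2\ge\Delta^{-o_i}/n^2$ for some $i\in S$. For $s\le m_i$, the rank-one determinant formula shows that $\Psi_s$ increases by at least

$$\log_\Delta\frac{(g^tv_i)^2}{\Delta^{-s}+\lambda_i}\ge s-o_i-1.$$

If $o_i=3$, this is at least $s/2$ for $s=8$. Otherwise, it is at least $s/2$ for every power of two in $[4\eta m_i,m_i]$, and there are at least $\frac14\log_2(1/\eta)$ of these. So there are at most $4n+16n\ell/\log_2(1/\eta)$ cuts.

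*Randomized confirmations.* Each $m_i$, $i\in S$, falls by at least $o_i-1\ge2\eta m_i/3$ before reordering. Initially $m_1\le2^\ell$, so there are at most $1+2\ell/\eta$ confirmations.

*Deterministic confirmations.* Here $o_i=\eta m_i>4$ on $S$. We claim that a confirmation either empties $S$ or multiplies

$$\phi=\max_{i\in S}4^im_i$$

by at most $1-\eta/4$. Denote the new values by primes. It suffices to consider $i$ with $m_i'>m_*$ and $4^im_i>\phi/2$. Put $\xi_j=0$ for $j\notin S$. By the Courant–Fischer theorem, $\lambda_i'$ is at least the minimum, over unit vectors $(u_i,\dots,u_n)$, of

$$q=\sum_{j\ge i}w_j^2+\Big(\sum_{j\ge i}\xi_jw_j\Big)^2,\qquad w_j=\lambda_j^{1/2}u_j.$$

If $i+1\notin S$, this form is diagonal, and $m_i'>m_*$ forces $m_i'\le(1-\eta)m_i$. If $i+1\in S$, then $m_{i+1}<m_i/2$. The Cauchy–Schwarz inequality gives $\xi_i^2w_i^2\le(1+\sum_{j>i}\xi_j^2)q$, so

$$1=\sum_{j\ge i}u_j^2\le\big(n\Delta^{\eta m_{i+1}+(1-\eta)m_i}+\Delta^{m_{i+1}}\big)q\le(n+1)\Delta^{(1-\eta/2)m_i}q.$$

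Thus $m_i'\le(1-\eta/2)m_i+1\le(1-\eta/4)m_i$, which proves the claim. Cuts do not increase $\phi$, and $1<\phi\le4^n2^\ell$ while $S$ is nonempty. So there are at most $1+6(n+\ell)/\eta$ confirmations. □

**Lemma 2.2.** Let $K=K_f\cap\gamma B$. Given an ellipsoid with $E/\rho\subset K\subset E$, a $\gamma$-decomposition can be found deterministically with at most

$$n+\frac{2n\log(n\rho)}{\log((1+\gamma^2/n)/e)}\tag{5}$$

tests.

**Proof.** Start with $P$ empty. Maintain $U=\mathcal R(P)^\perp$ and an ellipsoid $E=\{y\in U:y^tZy\le1\}$ containing $K\cap U$. If $U=\{0\}$, or if all semiaxes are shorter than $\gamma$, finish by taking for $Q$ an orthonormal basis of $U$. Otherwise, test the unit vector $x$ along a longest semiaxis, of length $a\ge\gamma$.

If a cut $g$ is returned, project it onto $U$ and replace $Z$ by $(nZ+gg^t)/(n+1)$. The containment is preserved. Since $g^tZ^{-1}g\ge\gamma^2$, the determinant grows by a factor of at least $(1+\gamma^2/n)/e>1$.

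If $x\in K$, append $x$ to $P$ and intersect $E$ with $x^\perp$. The old ellipsoid contains the double cone over this section with vertices $\pm ax$, so

$$\operatorname{vol}E\ge(2a/n)\operatorname{vol}(E\cap x^\perp).$$

By Brunn's theorem, $\operatorname{vol}(K\cap U)\le2a\operatorname{vol}(K\cap U\cap x^\perp)$. Hence the ratio $\operatorname{vol}E/\operatorname{vol}(K\cap U)$ grows by a factor of at most $n$, and this happens at most $n$ times. The ratio is initially at most $\rho^n$ and is always at least $1$. This gives (5). □

**Theorem 2.1.** If $\gamma\ge2n^{1/2+\delta}$, then, with constants depending only on $\delta>0$,

$$N_{\rm ran}=O(n+nL/\log n),\qquad N_{\rm det}=O(nL/\log\min\{n,L\}).$$

**Proof.** Apply Lemma 2.1 with $D=\kappa\gamma$, $2^\ell=2M+2$, and $\Delta=\max\{\gamma,9nT^2\}$. Take $\eta=1/(16\sqrt b)$, where $b=n$ in the randomized version and $b=\min\{n,L\}$ in the deterministic version. In the latter case, $(n+L)\sqrt b\le2nL/\sqrt b$. So (3) is within the asserted bound in both cases.

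Next, $\log\Delta=O(\log\gamma+\log L)$, and the denominator in (5) is at least $c_\delta\log\gamma$ for some $c_\delta>0$. Lemma 2.2 therefore adds

$$O\big(nm_*(1+\log L/\log\gamma)\big)$$

tests; a randomized run is abandoned if it exceeds (5). This is $O(n+n\log L/\log n)$ in the randomized version. In the deterministic version, it is $O(n\sqrt L\log L)=O(nL/\log L)$. □

## 3. Lower Bounds

Put $k=\lfloor n/2\rfloor$. We repeatedly use the following fact. If $f$ vanishes on $V\cap\gamma B$ for a subspace $V$, then a $\gamma$-decomposition has $\mathcal R(Q)\cap V=\{0\}$. Hence $P$ has at least $\dim V$ columns.

**Lemma 3.1.** $N_{\rm ran}>k/4$.

**Proof.** Let $V$ be a uniformly random $k$-dimensional subspace, let $\Pi$ be the orthogonal projection onto $V^\perp$, and let $f(x)=5\epsilon\|\Pi x\|^2$. Then $f\in\mathcal F(\kappa)$, and an evaluation amounts to learning $\Pi x$.

Let $Z$ be the span of the queries so far and their images. It is invariant under $\Pi$, and $\Pi$ is known on it. We may therefore take each new query to be a nonzero vector of $Z^\perp$. By induction and rotational invariance, after $T=\lfloor k/4\rfloor$ queries we have $\dim Z=2T$ almost surely, and $V\cap Z^\perp$ is conditionally a uniform $(k-T)$-dimensional subspace of $Z^\perp$.

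If $P$ has at least $k$ columns, one of them, say $p$, has a component $w$ in $Z^\perp$ with $\|w\|^2\ge1/2$. Since $k-T\le\frac12\dim Z^\perp$, we have $\|\Pi w\|^2\ge\|w\|^2/2$ with probability at least $1/2$. In that event, $f(p)>\epsilon$. □

The next lemma turns an ordered list of slabs into a smooth convex function whose evaluations reveal little about the list.

**Lemma 3.2.** Fix $J\ge1$ and $\alpha\ge1$, and put $W=20\alpha^2$. To each list $c_1,\dots,c_J$ with $\|c_j\|\le\alpha/\gamma$, one can assign an even $C^\infty$ function $f\in\mathcal F(W^{J+1})$ with the following properties.

(a) If $\|x\|\le\gamma$ and $|c_j^tx|\le1$ for all $j$, then $f(x)=0$.

(b) If $|c_j^tx|\ge3$ for some $j$, then $f(x)>\epsilon$.

(c) Near a given $x$, the function is unchanged if entries with $|c_j^tx|\le1$ are replaced by other such entries. It is also unchanged near $x$ if the entries following one with $|c_j^tx|\ge3$ are replaced arbitrarily. All replacements must obey the norm bound.

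**Proof.** Choose an even convex $C^\infty$ function $\chi$ with $\chi(u)=|u|$ for $|u|\ge1$. Then $\mu(u,v)=(u+v+\chi(u-v))/2$ is convex, and its partial derivatives are nonnegative with sum $1$. It lies between $\max\{u,v\}$ and $\max\{u,v\}+1/2$, and it equals the maximum when $|u-v|\ge1$.

Put $q_0(x)=\|x\|^2/\gamma^2$ and $q_j(x)=(c_j^tx)^2$. Define

$$F_{J+1}=0,\qquad F_j=\mu(q_j-3,\ F_{j+1}/W)\quad(j=J,\dots,0),\qquad f=\epsilon W^JF_0.$$

By downward induction, $F_j$ is convex, $0\le F_j\le2\alpha^2(1+q_0)$, and $\|\nabla F_j\|\le2\alpha^2$ on $B$. So $f\in\mathcal F(W^{J+1})$.

If $q_j(x)\le1$, then $F_j=F_{j+1}/W$ near $x$. This proves (a) and the first part of (c). The inequality $F_0\ge W^{-j}(q_j-3)$ proves (b).

Finally, $F_{j+1}/W\le(1+q_0)/10$. If $q_0(x)\ge9$, it follows that $F_0=q_0-3$ near $x$. If $q_0(x)<9$ and $q_j(x)\ge9$, then $F_j=q_j-3$ near $x$. This proves the rest of (c). □

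**Theorem 3.1.** For an absolute constant $c>0$,

$$N_{\rm ran}\ge c(n+nL/\log n).$$

**Proof.** By Lemma 3.1, we may assume that $M\ge n^3$ and that $M$ exceeds a large absolute constant. For the same reason, it suffices to prove the bound with $O(n)$ subtracted.

*The functions.* Let $H=\lfloor M^{1/4}\rfloor$ and $\Gamma=3\gamma^2\ge24$. For $i\le k$, choose a depth $h_i\in\{1,\dots,H\}$ and signs $\sigma_{i,1},\dots,\sigma_{i,H}$, all independently and uniformly. Set

$$b_i=\frac{e_{2i}}{2\gamma},\qquad a_{i,0}=\frac{e_{2i-1}}{2\gamma},\qquad a_{i,l}=\Gamma(a_{i,l-1}+\sigma_{i,l}b_i).\tag{6}$$

Block $i$ consists of $a_{i,1},\dots,a_{i,h_i}$, padded with zeros to length $H$. Apply Lemma 3.2 to the concatenated blocks, with $J=kH$ and $\alpha=2\Gamma^H$. Since

$$\log W^{J+1}=O(nH^2\log\gamma)=O(M^{5/6}\log\gamma),$$

we have $f\in\mathcal F(\kappa)$.

If $\|y\|\le\gamma$ and $a_{i,H}^ty=0$ for all $i$, downward induction in (6) gives $|a_{i,l}^ty|\le1$. So $f(y)=0$, and a correct $P$ has at least $n-k$ columns.

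*A more informative oracle.* For each $i$, the oracle keeps a level $r_i$, initially $0$. It has disclosed that $h_i\ge r_i$, together with the signs up to that level. Given $x$, it probes the blocks in order.

To probe block $i$, write $r=r_i$ and $u=|a_{i,r}^tx|+|b_i^tx|$. Let $l>r$ be the least integer with $2\Gamma^{l-r}u>1$, taking $l=\infty$ if $u=0$. The oracle announces one of three outcomes.

- *Miss*, $h_i<l$. Move to the next block.
- *Tie*, $h_i=l$. Disclose the signs up to $l$, set $r_i=l$, and move to the next block.
- *Hit*, $h_i>l$. Disclose the signs up to $l+1$ and set $r_i=l+1$. If $|a_{i,l+1}^tx|\ge3$, end the query. Otherwise, probe block $i$ again.

By (6), for $1\le j\le H-r$,

$$\big|a_{i,r+j}^tx-\Gamma^j(a_{i,r}+\sigma_{i,r+1}b_i)^tx\big|\le\Gamma^ju/2.\tag{7}$$

Thus, when the oracle moves past a block, every undisclosed entry $c$ of that block has $|c^tx|\le1$. By Lemma 3.2(c), replacing all undisclosed entries by zero leaves $f$ unchanged near $x$. So the disclosed data determine the evaluation.

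At a hit, $\sigma_{i,r+1}$ is used for the first time. With conditional probability at least $1/2$, it makes $|(a_{i,r}+\sigma_{i,r+1}b_i)^tx|=u$. Then (7) gives $|a_{i,l+1}^tx|>\Gamma/4\ge3$, and the query ends. Hence the expected number of hits per query is at most $2$. Each block has at most one tie in the whole run.

*Success reveals many depths.* Suppose that an algorithm uses $T$ evaluations, and submit its columns of $P$ as further queries. If the output is correct, Lemma 3.2(b) shows that these queries move past every block.

The first $2k$ rows of a correct $P$ have total squared norm at least $k$, and each has norm at most $1$. So, for at least $k/3$ indices $i$, rows $2i-1$ and $2i$ have total squared norm at least $1/2$. For each such $i$, some column $p$ has $p_{2i-1}^2+p_{2i}^2\ge1/(2n)$.

By (6), $|a_{i,0}^tp|\le|a_{i,r}^tp|+2|b_i^tp|$. Every probe of block $i$ at $p$ therefore has

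$$u\ge\frac1{6\gamma\sqrt{2n}}>\frac1{2\Gamma},$$

so that $l=r+1$. The last such probe is a miss or a tie, and either outcome determines $h_i$.

*Counting.* Record the block and the outcome of each tie or hit, and write a separator after each query. The record is a string over $2k+1$ symbols, of expected length at most $3(T+n)+k$. By Markov's inequality, with probability at least $1/3$ the run succeeds and the length is at most $s=9(T+n)+3k$.

Now fix all the signs and the algorithm's random choices. The record determines the run, since the misses can be inferred. Each successful record fixes at least $k/3$ of the depths, so it has probability at most $H^{-k/3}$. There are at most $(n+2)^s$ records of length at most $s$. Averaging gives

$$1/3\le(n+2)^sH^{-k/3}.$$

Hence $T\ge c'nL/\log n-O(n)$, with $c'>0$ absolute. □

Against a deterministic algorithm, the coordinates of the blocks can be changed after each query. This limits what is learned from a point that is not cut off.

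**Theorem 3.2.** If $M\ge n^3$, then, for an absolute constant $c>0$,

$$N_{\rm det}\ge cnL/\log\min\{n,L\}.$$

**Proof.** By Theorem 3.1, it suffices to prove $N_{\rm det}\ge c'nL/\log L-O(n)$ when $M$ exceeds a large absolute constant. Set

$$\Lambda=L/4\ge1,\qquad\eta=\frac1{8\Lambda},\qquad T=\Big\lfloor\frac{k\Lambda}{4\log(16\Lambda)}\Big\rfloor,$$

$$r_*=16n\Lambda\log\gamma,\qquad r^*=r_*e^\Lambda,\qquad\beta=\frac1{\gamma n^T}.$$

Since $\gamma\ge2\sqrt n$, these choices give

$$\eta r_*\ge2\log6,\qquad r_*\ge4k\log n,\qquad e^{r_*}>\gamma n^{T+1}.\tag{8}$$

Suppose that a correct algorithm uses at most $T-n$ evaluations. We again submit its columns of $P$ as further queries, so that there are at most $T$ queries.

The adversary keeps vectors $a_i,b_i$ and numbers $r_i>0$ for $i\le k$, a set $Y$, and a list of vectors. Initially,

$$a_i=\beta e_{2i-1},\qquad b_i=\beta e_{2i},\qquad r_i=r^*,\qquad Y=(e^{-r^*}/\beta)B,$$

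and the list is empty. Call $i$ *live* if $r_i\ge r_*$, and *dead* otherwise. Put

$$\nu_i(y)=\max\{|a_i^ty|,|b_i^ty|\},\qquad\nu(y)=\max_{i\le k}\nu_i(y).$$

We maintain the following properties.

(i) For live $i$, $\nu_i\le e^{-r_i}$ on $Y$.

(ii) For every $y$, $\nu(y)$ never decreases, and $|c^ty|\le\nu(y)$ for every listed $c$.

(iii) One query multiplies $\max_i\|b_i\|$ by at most $n$.

(iv) No $r_i$ increases, and one query lowers $\sum_i\log r_i$ by at most $\log(16\Lambda)$.

Let $x$ be the next query.

*Case (I).* Some live $i$ has $\nu_i(x)\ge u$, where $u=e^{-(1-\eta)r_i}$. We *reject* $x$. Choose the sign so that

$$c=3(a_i\pm b_i)/u$$

satisfies $|c^tx|\ge3$, and append $c$ to the list. Replace $(a_i,b_i,r_i)$ by $(c,2b_i,\eta r_i/2)$.

On $Y$, both new functionals are bounded by $6e^{-\eta r_i}\le e^{-\eta r_i/2}\le1$, which gives (i). The identity $a_i=(u/3)c\mp\frac12(2b_i)$ gives (ii). Properties (iii) and (iv) are immediate.

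*Case (II).* No such index exists. We *accept* $x$ and add it to $Y$. To restore (i), we eliminate among the live $a_i$.

Number them so that $|a_i^tx|$ is nonincreasing. With $\log0=-\infty$ and $O_0=0$, put

$$o_i=r_i+\log|a_i^tx|<\eta r_i,\qquad O_i=\max\{0,o_1,\dots,o_i\},\qquad d_i=O_i-O_{i-1}.$$

If $O_{i-1}=0$, let $\hat a_i=a_i$. Otherwise, choose $j<i$ with $o_j=O_{i-1}$, and let

$$\hat a_i=a_i-\tau a_j,\qquad\tau=a_i^tx/a_j^tx.$$

In the second case, $|\tau|\le1$, $\hat a_i^tx=0$, and $|\tau|e^{-r_j}=e^{o_i-o_j-r_i}\le e^{d_i-r_i}$. In both cases, therefore,

$$|\hat a_i^ty|\le2e^{d_i-r_i}$$

for $y$ in the enlarged set $Y$. Also, induction on $i$ gives $|a_i^ty|\le k\max_j|\hat a_j^ty|$ for all $y$.

Treat the live $b_i$ in the same way, using their own ordering, to obtain $\hat b_i$ and $d_i'$. Returning to the original labels, replace each live triple by

$$\big(k\hat a_i,\ k\hat b_i,\ r_i-d_i-d_i'-\log n\big).$$

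Since $2k\le n$, properties (i)–(iii) hold.

For (iv), note that $d_i>0$ implies $\eta r_i\ge\max\{O_i,\eta r_*\}$. Hence

$$\sum_i\frac{d_i}{r_i}\le\eta\int_0^{\eta r^*}\frac{ds}{\max\{s,\eta r_*\}}=\eta(1+\Lambda)\le\frac14.\tag{9}$$

The same holds for the $d_i'$. By (8), the relative decreases of the $r_i$ thus sum to at most $3/4$. Since $-\log(1-z)\le2z$ on $[0,3/4]$, the sum $\sum\log r_i$ falls by at most $3/2$. This proves (iv).

*Consistency.* When a vector $c$ is listed, $|c^ty|\le1$ on the current $Y$. In particular, $\|c\|\le e^{r^*}/\gamma$. Answer each query, after the update, with the function of Lemma 3.2 for the current list, padded with zeros to length $J=T$, and with $\alpha=e^{r^*}$.

After an accepted $x$, all later entries have $|c^tx|\le1$. After a rejected $x$, all later entries follow one with $|c^tx|\ge3$. By Lemma 3.2(c), every answer agrees with the final function $f$. Moreover,

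$$\log W^{T+1}\le3n\Lambda r^*\le3L^2M^{11/12}\log\gamma\le\log\kappa$$

for large $M$, so $f\in\mathcal F(\kappa)$.

*The contradiction.* Consider the final state. If $\|y\|\le\gamma$ and $a_i^ty=0$ for all $i$, then (iii) gives $\nu(y)\le\beta n^T\gamma=1$. By (ii), $f(y)=0$. So $P$ has at least $n-k$ columns. By Lemma 3.2(b), all of them were accepted.

By (iv), at most $k/4$ indices are dead. Since $k/2+(n-2k)<n-k$, there is a unit vector $y\in\mathcal R(P)$ that is supported on the first $2k$ coordinates and is orthogonal to $a_i,b_i$ for all dead $i$.

Comparison with the initial $\nu$ gives $\nu(y)\ge\beta/\sqrt n$. Expanding $y$ in the columns of $P$ and using (i) gives $\nu(y)\le\sqrt n\,e^{-r_*}$. These inequalities contradict (8). Hence $N_{\rm det}>T-n$. □

Theorems 2.1, 3.1, and 3.2 prove (1) and (2). They also have a purely geometric consequence.

**Corollary 3.1.** Fix $a\ge4$ and $C\ge132$, and let $n\to\infty$. Let $K=-K$ be a convex body given by a separation oracle and by radii with $rB\subset K\subset RB$, where $n^4\le\log(R/r)\le n^a$. An ellipsoid with $E/n^C\subset K\subset E$ can be found, with probability at least $2/3$, using $O(n)$ queries. The optimal worst-case number for deterministic algorithms is $\Theta(n\log n/\log\log n)$.

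**Proof.** Use Lemma 2.1 with $\Delta=n^4$ and $\ell=O(\log n)$. The randomized version with $\eta=1/(16\sqrt n)$ gives $\rho=n^{20}$ in $O(n)$ tests.

The deterministic version with $\eta=1/(16\sqrt{\log n})$ takes $O(n\log n/\log\log n)$ tests. A second run from its output, with $\eta=1/16$ and $\ell=O(\log\log n)$, gives $\rho=n^{132}$ in $O(n\log\log n)$ more tests.

For the lower bound, take $\gamma=2n$ and $\kappa=R/(\gamma r)$, so that $M\ge n^3$ for large $n$. After scaling, a rounding algorithm applies to $K_f\cap\gamma B$. Lemma 2.2 converts its output into a $\gamma$-decomposition with $O(n)$ further tests. Now apply Theorem 3.2. □

## 4. Example

Theorem 3.1 already shows that estimates (23) and (24) of Ref. 1 cannot both hold for all $f$. The failure of (24) can be seen directly in the plane.

**Example 4.1.** Let $\gamma\ge3$, and consider the differentiable convex function

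$$f(x)=19\gamma^2\Big[x_1^2+\max\Big\{0,\ x_1-\frac{x_2}{2\gamma}-\frac12\Big\}^2\Big].$$

It vanishes on the segment joining $\pm\gamma e_2$. We run Algorithm 2.1 of Ref. 1 with $A=I$ and $\epsilon_0=\epsilon_1=1$. Since $\nabla f(0)=0$, its initial test removes no direction.

*Step 1.* Among $\pm e_1,\pm e_2$, the quantity $|x^t\nabla f(x)|$ is largest at $e_1$, where $\nabla f=19\gamma^2(3,-1/(2\gamma))^t$. The remaining direction is, up to sign,

$$p=(1,6\gamma)^t/\sqrt{1+36\gamma^2}.$$

*Step 2.* The second term of $f$ vanishes near $\pm p$. Thus

$$p^t\nabla f(p)=\frac{38\gamma^2}{1+36\gamma^2}>1,$$

and the algorithm stops with $\mathcal R(Q)=R^2$.

One of the vectors $d=\pm\gamma Q^te_2$ has a coordinate of at least $\gamma/\sqrt2$. Estimate (24) would give $f(Qd)\ge\gamma/\sqrt2-2>0$, whereas $f(Qd)=0$. The error is in display (26) of Ref. 1, which omits the terms $\nabla f(x_i)^tq_j$ with $j<i$.
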